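# How Often Is a Fair Classifier Pareto Dominated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Chen showed that loosening the fairness constraint of a support vector machine can benefit the learner and both protected groups. How often does this happen on ordinary data? We answer this question for large independent samples with $d$ continuous features, under regularity conditions that allow dependent, non-Gaussian features. The probability that a given binding tolerance escapes Pareto domination is polynomially small in $d$, even if the underlying population has no Pareto violation at all. Typically, a slightly looser tolerance gives each group $d^{1/4}$ more positive labels, up to logarithmic factors. When loosening harms a group in the population, the escape probability is at least of order $1/d$, and the exponent $1/4$ cannot be improved. The same gains are available at slightly *stricter* tolerances. Frequent Pareto violations along an SVM path are therefore not, by themselves, evidence against a fairness constraint.

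## 1 Introduction

In 2001, Kaplow and Shavell proved that, under mild assumptions, a method of ranking policies that values anything besides welfare must sometimes prefer a policy under which everyone is worse off [1]. Their theorem does not say whether a policymaker will ever meet such a case. Hu and Chen [2] met many. They followed a fairness-constrained SVM as its tolerance $\epsilon$ varied and found, on the Adult dataset, that stricter tolerances were repeatedly dominated by looser ones. They singled out this frequency as a cause for concern.

What frequency should we have expected? Suppose that, in the population, tightening the constraint steadily transfers positive labels to the disadvantaged group. Do the violations disappear as the sample grows? If they persist, how many people do they affect?

In Section 3, we show that near a fixed tolerance the fair SVM converges to a random linear program. The learner's hyperplane rests on $d$ margin points with a determinantal law, and the individuals about to be relabeled are independent of them. In Section 4, we prove that every move the learner can make cheaply is nearly orthogonal to any direction fixed in advance. To change its measured unfairness a little, the classifier must therefore travel far and relabel many people.

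Section 5 contains our main results. Let $G$ be the large-sample limit of the largest number of positive labels that both groups can gain when the constraint is loosened. For regular populations in which loosening harms one group,
$$\frac cd\le P(G=0)\le Cd^{-c}.$$
Moreover, $G\ge d^{1/4}/\log d$ with probability tending to one as $d$ grows, while $G\le d^{1/4}\log^4d$ with probability bounded away from zero. The results asserting that gains exist need no assumption about whom the constraint helps.

### 1.1 Related Work

We study the program of Hu and Chen [2], whose constraint is due to Zafar et al. [3]. Other work shows that fairness requirements can harm their intended beneficiaries [4], level down [5], or, for causal criteria, almost always yield dominated policies [6]. Those harms come from the criterion. The violations studied here occur even when the criterion causes none in the population.

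SVM solution paths are piecewise linear [7] and can be exponentially long [8]. First-order statistical theory locates the solution at scale $n^{-1/2}$ [9], whereas individual labels change at scale $1/n$. The closest work at that scale concerns quantile regression in fixed dimension. Koenker and Bassett [10] derive an exact density by summing over bases. Knight finds the limiting law of the basis [11] and reports a Poisson limit for the local path [12]. Section 3 adapts these ideas to a data-dependent constraint.

We also use the sequential construction of determinantal processes [13], and Lemma 1(c) is a version of the volume-sampling identities of [14]. To our knowledge, Lemma 2 and Theorems 1 and 2 are new.

## 2 Problem Formalization

Individuals $(x_i,y_i,z_i)\in\mathbb R^d\times\{-1,1\}\times\{0,1\}$, with $d\ge2$, are drawn independently from a *population*. This is a joint density $\pi(x,y,z)$ that is continuous, positive, and decays at least exponentially in $|x|$. Write $\tilde x=(x,1)$, $a=y\tilde x$ and $w=(\theta,b)$. For fixed $C_0>0$, the $\epsilon$-fair SVM solves
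$$\min_w\ F_n(w)=\frac{|\theta|^2}{2C_0}+\sum_{i=1}^n(1-a_i\cdot w)_+\quad\text{subject to}\quad|u_n\cdot w|\le\epsilon,\tag{1}$$
where $u_n=\frac1n\sum_i(z_i-\bar z)\tilde x_i$. Let $p_n(\epsilon)$ be the optimal value and $\hat w(\epsilon)$ the solution, taking the midpoint if the intercept is not unique.

The welfare $N_z(\epsilon)$ of group $z$ is the number of its members with $\tilde x_i\cdot\hat w(\epsilon)>0$. This is the welfare defined in [2], multiplied by the group's size.

**Definition 1.** The *Pareto gain* at $\epsilon$ is
$$G_n(\epsilon)=\max_{\epsilon'\ge\epsilon}\ \min_{z}\,\big[N_z(\epsilon')-N_z(\epsilon)\big].$$
The tolerance is *dominated* if $G_n(\epsilon)\ge1$.

At a dominated tolerance, some loosening strictly benefits both groups and does not hurt the learner.

The population counterparts are $L(w)=E(1-a\cdot w)_+$, $u=E[(z-Ez)\tilde x]$ and $W_z(w)=P(z_1=z,\ \tilde x_1\cdot w>0)$. For $\theta\ne0$, slicing $\pi$ gives two kinds of finite measure:

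- $\mu_w$ is the law of $a$ given $a\cdot w=1$, multiplied by the density of $a\cdot w$ at $1$.
- $\nu_{z,w}$ is the law of $\tilde x$ given group $z$ and $\tilde x\cdot w=0$, multiplied by the corresponding joint density.

Differentiation under the integral gives the continuous derivatives
$$H=\nabla^2L=\int aa^\top d\mu_w,\qquad\nabla W_z=\int\tilde x\,d\nu_{z,w}.$$
The matrix $H$ is positive definite, since no nonzero affine function vanishes on both margin hyperplanes.

We assume that $L$ has a minimizer $w^*$ with $\epsilon^*=u\cdot w^*>0$. For $0<\epsilon<\epsilon^*$ the constraint binds, and the population solution $w(\epsilon)$ satisfies
$$\nabla L+\gamma u=0,\qquad\gamma>0,\qquad\dot w=\frac{H^{-1}u}{u^\top H^{-1}u},\qquad\dot\gamma<0.$$
The convex functions $F_n/n$ converge locally uniformly to the coercive function $L$, and $u_n\to u$. Hence, almost surely,
$$\hat w(\epsilon')\to w(\min\{\epsilon',\epsilon^*\})\quad\text{uniformly for $\epsilon'$ bounded away from }0.\tag{2}$$

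Fix $\epsilon\in(0,\epsilon^*)$. We evaluate all these objects at $w=w(\epsilon)$ and write $W_z(\epsilon)=W_z(w(\epsilon))$ and $\|v\|^2=v^\top Hv$. We say that *loosening costs group 0* if $W_0'(\epsilon)<0$ and $W_0(\epsilon')<W_0(\epsilon)$ for all $\epsilon'\in(\epsilon,\epsilon^*]$.

**Definition 2.** For $K\ge1$, the population is *$K$-regular at $\epsilon$* if:

- **(R1)** $\int e^{|a\cdot v|/K}d\mu\le K$ whenever $\|v\|=1$.
- **(R2)** $\mu\{\sum_{i\le j}(a\cdot v_i)^2\le j/K\}\le Ke^{-\sqrt j/K}$ whenever $v_1,\dots,v_j$ are orthonormal for $\|\cdot\|$.
- **(R3)** $K^{-1}\min_\tau\|v-\tau w\|\le\int|\tilde x\cdot v|\,d\nu_z\le K\|v\|$ for all $v$ and $z$.

The first condition asks for light tails. The second says that the features really occupy many dimensions. The third says that moving the classifier, other than by rescaling it, relabels members of both groups.

**Proposition 1.** *Let each $\pi(\cdot,y,z)$ be log-concave, and consider its slices at $\tilde x\cdot w=y$ and $\tilde x\cdot w=0$. Suppose that the slice means have norm at most $B$. Suppose also that $|\theta|$, the slice masses, and the eigenvalues of the slice covariances on $\theta^\perp$ lie in $[1/B,B]$. Then the population is $K$-regular, with $K$ depending only on $B$.*

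**Example.** Let $y$ be a fair sign, let $g\sim N(0,I_2)$ be independent of it, and put $x=\tau y(1,1)+g$ for a small $\tau>0$. Let $P(z=1\mid g,y)=\Phi(g_1)$, where $\Phi$ is the normal distribution function. Append an independent vector of $d-2$ features with any positive isotropic log-concave density.

Here $W_0+W_1=1/2$ and $W_0'<0$ throughout $(0,\epsilon^*)$, so tightening is a pure transfer to group 0. At each $\epsilon$, the hypotheses of both theorems below hold with $K$ independent of $d$. The Appendix verifies these claims and Proposition 1.

## 3 Correspondence between the Fair SVM and a Poisson Program

For $a_1,\dots,a_d\in\mathbb R^{d+1}$, define $\omega$ by $\omega\cdot f=\det(a_1,\dots,a_d,f)$. Then
$$\int\omega\omega^\top d\mu^{\otimes d}=d!\,\det(H)\,H^{-1}.\tag{3}$$
For $H=I$ this follows by expanding both determinants, and a change of basis gives the general case.

**Definition 3.** The *local model* has three independent parts.

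1. Margin points $a_1,\dots,a_d$ have law proportional to $(\omega\cdot u)^2\mu^{\otimes d}$ and offsets $s_j=0$. Their multipliers $\alpha_1,\dots,\alpha_{d-1}$ are uniform on $(0,1)$, independently of each other and of the points. The last multiplier $\alpha_d\in[0,1)$ is determined by $\sum_jy_j\alpha_j\in\mathbb Z$.
2. Nearby points $(s_i,a_i)$ form a Poisson process of intensity $ds\,d\mu$. Their multipliers are $\alpha_i=1\{s_i>0\}$.
3. The candidates $(s,\tilde x)$ of the two groups form independent Poisson processes of intensities $ds\,d\nu_z$.

Put $\ell_i(r)=(s_i-r)_+-\alpha_i(s_i-r)$. This function is nonnegative, convex, 1-Lipschitz and zero at $0$. The learner's excess loss and the groups' welfare changes are
$$Q(v)=\sum_i\ell_i(a_i\cdot v),\qquad D_z(v)=\sum_{\text{candidates in }z}\big(1\{s+\tilde x\cdot v>0\}-1\{s>0\}\big).\tag{4}$$
Write $Q=Q_0+Q_1$ for the contributions of parts 1 and 2, and define
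$$v(t)=\arg\min_{u\cdot v=t}Q(v),\qquad\psi(t)=Q(v(t)),\qquad G=\sup_{t\ge0}\min_zD_z(v(t)).$$
The function $\psi$ is convex, with minimum $\psi(0)=0$.

**Proposition 2.** *Almost surely, $v(t)$ is unique for all $t$, and the path is continuous and piecewise linear. Let $\epsilon_n=\epsilon+O(1/n)$.*

*(a) The processes $n[\hat w(\epsilon_n+t/n)-\hat w(\epsilon_n)]$ and $N_z(\epsilon_n+t/n)-N_z(\epsilon_n)$ converge jointly, in finite-dimensional distributions, to $v(t)$ and $D_z(v(t))$. The second differences in $t$ of $np_n(\epsilon_n+t/n)$ converge likewise to those of $\psi$.*

*(b) For every integer $m$, $\liminf_nP(G_n(\epsilon)\ge m)\ge P(G\ge m)$.*

*(c) If loosening costs group 0, then $G_n(\epsilon)$ converges in distribution to $G$.*

The proof, in the Appendix, computes the probability that $d$ specified individuals certify optimality. One factor of the determinant comes from placing them on the margin, and the other from the range of their multipliers.

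In the local model we may transform $v$ by $H^{1/2}$, transform $a,\tilde x,u$ by $H^{-1/2}$, and rescale $t$. This leaves $G$ unchanged. In the proofs of the lemmas and theorems we therefore take
$$H=I,\qquad|u|=1,\qquad\dot w=u.$$
There, the constants $C,c>0$ depend only on $K$.

**Lemma 1.**

*(a) The process $(v(t),D_0(v(t)),D_1(v(t)))$ has stationary increments, and $\psi$ has stationary second differences.*

*(b) $E\psi(t)\le t^2$.*

*(c) $E\dot v(t)=u$ and $E\,\dot v(t)\dot v(t)^\top=I$.*

*(d) Almost surely, $D_z(v(t))/t\to\nabla W_z\cdot u$ as $t\to\infty$.*

*Proof.* (a) Apply Proposition 2(a) with $\epsilon_n=\epsilon$ and with $\epsilon_n=\epsilon+s/n$.

(b) For fixed $v$, the variable $Q_1(tv)$ has mean $t^2|v|^2/2$ and variance $O(t^3)$, while $Q_0(tv)=O(t)$. By convexity, $Q(tv)/t^2\to|v|^2/2$ locally uniformly in probability. Thus $v(t)/t\to u$ and $\psi(t)/t^2\to1/2$ in probability.

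The second differences of $\psi$ with step $h$ are stationary and nonnegative. Their averages converge almost surely to a variable $\bar\Delta\in[0,\infty]$ with the same mean. Summing twice gives $\psi(jh)/j^2\to\bar\Delta/2$, so $\bar\Delta=h^2$. Hence $E[\psi(h)+\psi(-h)]=h^2$.

(c) The function $Q$ vanishes along the line $t\omega/(\omega\cdot u)$ until that line meets a Poisson hyperplane. So $\dot v(0)=\omega/(\omega\cdot u)$, and (3) gives $E\dot v(0)\dot v(0)^\top=I$. Multiply by $u$ to obtain the mean. Part (a) extends both identities to all $t$.

(d) By (c), the number of jumps per unit time is integrable, so the ergodic theorem gives an almost sure limit. Given the path, $D_z(v(t))$ has mean $\nabla W_z\cdot v(t)$ and variance $O(|v(t)|)$. This identifies the limit. ∎

## 4 A Bound on All Cheap Moves

By Lemma 1(c), the classifier has mean squared speed $d+1$, although its mean velocity has length one. High speed alone would not relabel many people, because the path might oscillate in place. The next lemma lets us exclude this.

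**Lemma 2.** *Assume (R1) and (R2), and put $\delta=(\log d/d)^{1/4}$. For every fixed vector $f$, the variable*
$$Y_f=\sup_{v\ne0}\frac{|f\cdot v|}{|v|+Q_0(v)}$$
*satisfies $EY_f^2\le C\delta^2|f|^2$.*

*Proof.* Take $|f|=1$. Since $Y_f\le1$, we may assume that $d$ is large.

*An auxiliary law.* Let $\Pi_i$ be the orthogonal projection onto $\{a_1,\dots,a_i\}^\perp$. Under $P_*$, draw the margin points in turn, with $a_{i+1}$ distributed as
$$\frac{|\Pi_ia|^2}{d+1-i}\,\mu(da).$$
This is a probability measure because $H=I$. The density of the first $i$ points is proportional to their Gram determinant, so the points are exchangeable. Draw the multipliers as before, and set
$$Z_i^f=\frac{d+1}{d+1-i}\,|\Pi_if|^2.$$
The Gram determinant of all $d$ points, multiplied by $|\Pi_du|^2$, equals $(\omega\cdot u)^2$. Therefore $dP/dP_*=Z_d^u$.

Let $j=d+1-i\ge2$, and let $e$ be a unit vector in the range of $\Pi_i$ parallel to $\Pi_if$. Then
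$$Z_{i+1}^f=Z_i^f\,\frac j{j-1}(1-\zeta),\qquad\zeta=\frac{(e\cdot a_{i+1})^2}{|\Pi_ia_{i+1}|^2}.$$
Given the earlier points, $E_*\zeta=1/j$. Splitting at $|\Pi_ia|^2=j/K$ and using (R1) and (R2) gives
$$E_*\zeta^2=\frac1j\int\frac{(e\cdot a)^4}{|\Pi_ia|^2}d\mu\le\frac K{j^2}\int(e\cdot a)^4d\mu+e^{-\sqrt j/K}\le\frac C{j^2}.$$
So $Z^f$ is a martingale, and
$$E_*(Z_i^f)^2\le\prod_{j\ge2}(1+C/j^2)\le C\qquad(i\le d).\tag{5}$$
This holds for every unit vector, including $u$.

*A decomposition of $f$.* Put $k=\sqrt{d\log d}$ and
$$J=\{j<d:\ \min(\alpha_j,1-\alpha_j)\ge k/d\}.$$
The definition of $Q_0$ gives
$$Q_0(v)\ge\frac kd\sum_{j\in J}|a_j\cdot v|.\tag{6}$$
The set $J$ is independent of the points, and $r=d+1-|J|$ lies in $[k,4k]$ except with probability $e^{-ck}$. Condition on such a $J$.

Let $\Pi$ project onto $\{a_j:j\in J\}^\perp$, and let $\Pi^j$ be the same projection with $a_j$ omitted. Then
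$$f=\Pi f+\sum_{j\in J}\lambda_ja_j,\qquad\lambda_j=\frac{\Pi^jf\cdot a_j}{|\Pi^ja_j|^2},$$
as one sees by taking inner products with $\Pi^ja_j$.

Let $e_j$ be a unit vector parallel to $\Pi^jf$. Given the other points of $J$, the point $a_j$ has law $|\Pi^ja|^2\mu(da)/(r+1)$. By (R1), this density is bounded in $L^2(\mu)$. Now (R1), (R2), Cauchy–Schwarz and a union bound show that, outside an event of $P_*$-probability $Cd^{-2}$,
$$|\Pi^ja_j|^2\ge k/K\quad\text{and}\quad|e_j\cdot a_j|\le C\log d\qquad\text{for all }j\in J.$$
When these hold,
$$|\Pi f|^2=|\Pi^jf|^2\Big(1-\frac{(e_j\cdot a_j)^2}{|\Pi^ja_j|^2}\Big)\ge\tfrac12|\Pi^jf|^2,$$
and hence $|\lambda_j|\le C|\Pi f|(\log d)/k$. By (6), for every $v$,
$$|f\cdot v|\le|\Pi f|\Big(|v|+C\frac{d\log d}{k^2}Q_0(v)\Big).$$
Thus $Y_f\le C|\Pi f|$. Exchangeability and (5) now give $E_*Y_f^4\le C(k/d)^2$, which also absorbs the exceptional events. Finally, by Cauchy–Schwarz and (5),
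$$EY_f^2=E_*[Z_d^uY_f^2]\le Ck/d=C\delta^2.\qquad∎$$

## 5 Sensitivity Analysis at a Typical Tolerance

### 5.1 Gains to Both Groups

A cheap move of length $R$ relabels about $R$ people, so it changes welfare by a random amount of order $\sqrt R$. By Lemma 2, its systematic effect is at most of order $\delta R$. Chance therefore prevails until $\sqrt R$ reaches $1/\delta$, and each smaller scale gives both groups another opportunity to gain.

**Theorem 1.** *For every $K$ there are $C,c>0$ with the following property. If a population in any dimension $d\ge2$ is $K$-regular at $\epsilon$, then for every integer $m\ge1$,*
$$\limsup_{n\to\infty}P\big(G_n(\epsilon)<m\big)\le C\Big(m\Big(\frac{\log d}d\Big)^{1/4}\Big)^c.$$
*The same bound holds if the gain is defined using stricter tolerances $\epsilon'\le\epsilon$.*

*Proof.* By Proposition 2(b), it suffices to bound $P(G<m)$. We may assume that $m\delta$ is small. Fix a large constant $M$, and put
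$$\eta=(m\delta)^{1/3},\qquad I=\Big\lfloor\log_M\frac1{m\delta}\Big\rfloor,\qquad R_i=M^im^2,\qquad t_i=\frac{2\delta R_i}\eta\qquad(1\le i\le I).$$
Then $\delta^2R_i\le\eta^3$.

*The path travels far.* Let $Y$ be the largest of the $Y_f$ for $f\in\{u,\ w/|w|,\ \nabla W_0,\ \nabla W_1\}$. These vectors have norm at most $K$, by (R3). Lemmas 2 and 1(b) give
$$P(Y>\delta/\eta)\le C\eta^2,\qquad\sum_iP(\psi(t_i)>R_i)\le\sum_i\frac{4\delta^2R_i}{\eta^2}\le8\eta.$$
Exclude these events. Then
$$t_i=u\cdot v(t_i)\le\frac\delta\eta\big(|v(t_i)|+R_i\big),$$
so $|v(t_i)|\ge R_i$. Let $v_i$ be the first point of the path at positive time with norm $R_i$. Since $\psi$ is nondecreasing on $[0,\infty)$, we have $Q(v_i)\le R_i$. For each of the four vectors $f$, therefore,
$$|f\cdot v_i|\le2\delta R_i/\eta\le2\sqrt{\eta R_i}\le\tfrac12\sqrt{R_i}.\tag{7}$$

*Both groups gain at some scale.* Condition on the path, which is independent of the candidates. Let $S_i$ be the set of pairs $(s,\tilde x)$ whose label differs between $0$ and $v_i$. By (7) and (R3), its intensity mass for either group lies in $[R_i/2K,\ KR_i]$.

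A candidate in $S_i$ contributes $-\operatorname{sign}(s)$ to $D_z(v_i)$. Write
$$D_z(v_i)=\nabla W_z\cdot v_i+U_{z,i}+V_{z,i},$$
where $U_{z,i}$ is the centered contribution of $S_i'=S_i\setminus\bigcup_{j<i}S_j$, and $V_{z,i}$ is that of $S_i\setminus S_i'$.

The $U_{z,i}$ are independent, and $S_i'$ has mass at least $R_i/4K$ once $M\ge8K^2$. For large $M$, the central limit theorem gives
$$P(U_{z,i}\ge3\sqrt{R_i})\ge q,\qquad q=\tfrac12\big(1-\Phi(6\sqrt K)\big).$$
Except with probability $e^{-q^2I/8}$, both groups meet this threshold at $q^2I/2$ or more scales.

Now fix $z$ and a set $\mathcal I$ of scales. The sum $\sum_{i\in\mathcal I}V_{z,i}/\sqrt{R_i}$ is the centered Poisson integral of a function $h$. This function vanishes off $\bigcup_jS'_j$ and satisfies $|h|\le2/\sqrt{MR_j}$ on $S_j'$. Hence $\int h^2\le4KI/M$.

Take $\kappa=\sqrt M/2$, so that $|\kappa h|\le1$. The exponential formula for Poisson integrals yields
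$$P\big(V_{z,i}\le-\sqrt{R_i}\text{ for all }i\in\mathcal I\big)\le\exp\Big(\kappa^2\!\int h^2-\kappa|\mathcal I|\Big)\le e^{KI-\kappa|\mathcal I|}.$$
There are $2^I$ sets of scales. So for large $M$, except with probability $2e^{-I}$, each group has fewer than $q^2I/4$ scales with $V_{z,i}\le-\sqrt{R_i}$.

Some scale is therefore good in all four respects. At that scale, $D_z(v_i)\ge\sqrt{R_i}\ge m$ for both groups. The total failure probability is at most $C\eta+Ce^{-cI}\le C(m\delta)^c$. For stricter tolerances, replace $t$ by $-t$ throughout. ∎

Fubini's theorem and Fatou's lemma turn this into a statement about frequency.

**Corollary 1.** *If the population is $K$-regular throughout an interval of binding tolerances, the expected fraction of that interval which is not dominated has upper limit at most $Cd^{-c}$ as $n\to\infty$.*

The proof does not depend on which direction a group prefers. Suppose (R3) holds for each of the four cells $(y,z)$, as it does in Proposition 1. Use four candidate processes, reverse the signs where $y=-1$, and replace $q^2$ by $q^4$, adjusting the constants. The same argument then gives each group $m$ more true positives and $m$ fewer false positives at once.

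### 5.2 Limits on the Gains

**Theorem 2.** *Suppose that the population is $K$-regular at $\epsilon$, that loosening costs group 0, and that $W_0'(\epsilon)\le-\|\dot w\|/K$. Then, for some $c>0$ depending only on $K$,*
$$\lim_{n\to\infty}P\big(G_n(\epsilon)=0\big)\ge\frac cd,\qquad\lim_{n\to\infty}P\big(G_n(\epsilon)\le d^{1/4}\log^4d\big)\ge c.$$

*Proof.* By Proposition 2(c), we may work with $G$. Put $X(t)=D_0(v(t))$ and $\beta=-\nabla W_0\cdot u\in[1/K,K]$. Then $G\le\sup_{t\ge0}X(t)$.

*The first bound.* Almost surely, all jumps of $X$ have size one. Call a downward jump *final* if $X$ never regains the level it leaves. By Lemma 1(d), there are $(\beta+o(1))T$ final jumps in $[0,T]$.

Call a jump at time $t$ *crowded* if, during $[t-h,t)$, the path bends or $X$ jumps. Given the path, jumps have intensity at most $K|\dot v(t)|$. Given $\dot v(t)$, a bend in that window has probability at most $Ch|\dot v(t)|$, by stationarity and the proof of Lemma 1(c). Without a bend, an earlier jump must come from another candidate, which has probability at most $Kh|\dot v(t)|$. The Mecke formula thus bounds the rate of crowded jumps by $ChE|\dot v|^2\le Chd$.

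Each uncrowded final jump is preceded by an interval of length $h$ on which $X$ equals its future maximum. These intervals are disjoint. Stationarity and Fatou's lemma give
$$P\Big(\sup_{t\ge0}X(t)=0\Big)\ge h(\beta-Chd).$$
Take $h=\beta/(2Cd)$. This proves the first bound, and also the second when $d$ is bounded. Assume from now on that $d$ is large.

*The path does not travel too far.* Put
$$\Theta=\log^2d,\qquad t_0=\Theta^{3/2}\delta\sqrt d=d^{1/4}(\log d)^{13/4},\qquad R=\max_{0\le t\le t_0}|v(t)|.$$
We claim that
$$P(R\ge r)\le\frac{Ct_0^2}{\Theta r}\qquad\text{for }r\ge t_0^2/\Theta.\tag{8}$$
By Lemma 1(b), we may discard the event $\psi(t_0)>\Theta r$. Then $R\ge r$ requires a point of
$$\mathcal V=\{v:\ |v|=r,\ Q_0(v)\le\Theta r\}$$
at which $Q_1(v)\le\Theta r$.

Let $Q_1^r$ retain only the terms with $|s_i|\le r$. For $|v|=r$, (R1) gives
$$EQ_1^r(v)\ge\tfrac12\int\min\{(a\cdot v)^2,\ r|a\cdot v|\}\,d\mu\ge cr^2\ge2\Theta r.$$
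So at such a point, $Q_1^r$ deviates from its mean by at least $cr^2/2$.

Condition on $\mathcal V$ and symmetrize with an independent copy of $Q_1^r$. The difference is $\sum_i\sigma_i\ell_i(a_i\cdot v)$, taken over a Poisson process of doubled intensity with independent fair signs. By the contraction principle [15, Theorem 4.12], removing 1-Lipschitz functions that vanish at zero costs at most a factor 4 in the mean squared supremum.

The vector $f=\sum_i\sigma_ia_i$ is independent of $Q_0$, and $E|f|^2=4r(d+1)$. Lemma 2 therefore gives
$$E\sup_{v\in\mathcal V}|Q_1^r(v)-EQ_1^r(v)|^2\le4E\sup_{v\in\mathcal V}(f\cdot v)^2\le C\delta^2\Theta^2r^3d.$$
Chebyshev's inequality proves (8). In particular, $E\min(R,d^3)\le Ct_0^2/\log d$.

*Welfare within one block.* Let $\Lambda\ge R$ be the length of the path on $[0,t_0]$, and let $\xi=\sup_{[0,t_0]}|X|$. By Lemma 1(c),
$$E\Lambda^2\le(d+1)t_0^2,\qquad E\sup_{[0,t_0]}(\nabla W_0\cdot v)^2\le K^2t_0^2.$$
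Condition on the path and cut it into at most $\Lambda+1$ arcs of length at most one. At each endpoint, $X-\nabla W_0\cdot v$ is a centered Poisson integral with integrand bounded by one and variance at most $KR$. The number of candidates relabeled along an arc is Poisson with mean at most $K$. Bernstein's inequality and a union bound give
$$E\Big[\sup_{[0,t_0]}(X-\nabla W_0\cdot v)^2\ \Big|\ v\Big]\le C\big(R+\log(\Lambda+2)\big)\log(\Lambda+2).$$
The event $\Lambda\le d^3$ contributes at most $Ct_0^2$ to the expectation. On its complement, the right side is at most $C\Lambda^{3/2}\le Cd^{-3/2}\Lambda^2$. Hence $E\xi^2\le Ct_0^2$.

*All blocks together.* The variables
$$\Delta_j=X(jt_0)-X((j-1)t_0)+\beta t_0/2$$
are stationary, with mean $-\beta t_0/2$ and second moment at most $Ct_0^2$. Let $\mathcal A$ be the event that all their partial sums are nonpositive. The maximal ergodic theorem states that $E[\Delta_1;\mathcal A^c]\ge0$. Thus $E[\Delta_1;\mathcal A]\le-\beta t_0/2$, and Cauchy–Schwarz gives $P(\mathcal A)\ge c$.

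On $\mathcal A$ we have $X(jt_0)\le-\beta jt_0/2$ for every $j$. For $m=d^{1/4}\log^4d$, it follows that
$$P\Big(\mathcal A,\ \sup_{t\ge0}X>m\Big)\le\sum_{j\ge0}\frac{E\xi^2}{(m+\beta jt_0/2)^2}\le\frac{Ct_0}m.$$
The right side tends to zero as $d$ grows, which proves the second bound. ∎

### 5.3 Sensitivity under a Smooth Loss

Suppose that welfare is counted on $n$ fresh applicants. Both theorems continue to hold, since Step 2 of the Appendix, applied conditionally on the training data, gives the same candidate processes. Logistic loss behaves differently.

**Proposition 3.** *Use logistic loss in (1) and in $L$, and count welfare on $n$ fresh applicants. If loosening costs group 0, then for every integer $m\ge1$,*
$$\limsup_nP(G_n(\epsilon)\ge m)\le(\rho_+/\rho_-)^m,\qquad\rho_\pm=\int(\pm\tilde x\cdot\dot w)_+\,d\nu_0.$$

Here $\rho_+-\rho_-=W_0'(\epsilon)<0$. Appending independent centered features changes neither number. Under logistic loss, such features leave the probability of domination bounded away from one. Under hinge loss, the features appended in the Example drive it to one.

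## 6 Discussion

The Pareto violations found by Hu and Chen are the typical behavior of a fair SVM with many features, and more data does not remove them. Yet they occur even when the constraint is a pure transfer in the population, and both groups can also gain from tightening. An audit should therefore report the size of a violation along with its existence. A net gain of about $d^{1/4}$ people per group is to be expected from the hinge loss alone. A gain proportional to $n$ reflects the population, by (2).

Our results have limits. They concern group totals, so some individuals may lose when both groups gain. They assume continuous features and let $n$ grow before $d$, so they do not apply directly to the Adult dataset. The exponent $c$ in Theorem 1 is small, and we have not determined its best value. Finally, the upper bound on the gain is proved only with probability bounded away from zero. That suffices to show that Theorem 1 fails with any exponent larger than $1/4$.

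## 7 Appendix

Throughout the Appendix we use the original coordinates.

### 7.1 Proof of Proposition 1 and the Example

Write $v=(v_\theta,v_b)$, and let $v_\perp$ be the part of $v_\theta$ orthogonal to $\theta$. On a normalized slice with mean $\bar x$, the second moment of $\tilde x\cdot v$ is comparable to
$$|v_\perp|^2+(\bar x\cdot v_\theta+v_b)^2.$$
The means on opposite margins differ by $2/|\theta|$ in the direction of $\theta$. Hence $\|v\|$ is comparable to $|v|$. On a boundary slice, subtracting a multiple of $w$ shows that the same expression is comparable to $\min_\tau|v-\tau w|^2$.

A log-concave real variable has exponential tails at the scale of its $L^2$ norm, and its $L^1$ and $L^2$ norms are comparable (Borell's lemma). This gives (R1) and (R3).

For (R2), the sum of squares depends only on the span of the $v_i$. That span contains a subspace of dimension $j-2$ on which $v_b=0$ and $v_\theta\perp\theta$. On each slice, the corresponding coordinates of $a$ form a log-concave vector with covariance at least $cI$.

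Paouris [16] proves that an isotropic log-concave $\xi\in\mathbb R^j$ satisfies $P(|\xi|\le c\sqrt j)\le e^{-c\sqrt j}$ for a universal $c>0$. Apply this to the whitened difference of two independent copies, using $P(|\xi|\le r)^2\le P(|\xi-\xi'|\le2r)$. Bounded $j$ is covered by increasing $K$. ∎

In the Example, Jensen's inequality and uniqueness show that the appended features get zero weight. The slices are then products, so Proposition 1 applies with $B$ independent of $d$. Neither $W_z$ nor $\|\dot w\|$ depends on $d$. Symmetry gives $b=0$, and hence $W_0+W_1=1/2$.

Write $\theta/|\theta|=(\sin\phi,\cos\phi)$ and $h=(1-\tau\theta_1-\tau\theta_2)/|\theta|$. The vector $u$ is a positive multiple of the first coordinate vector, and optimality reads
$$\Phi'(h)(\sin\phi,\cos\phi)=\tau\Phi(h)(1,1)-\gamma(|u|,0).$$
Thus $0<\phi\le\pi/4$, with equality at $\epsilon^*$. The ratio $\Phi'/\Phi$ has negative derivative, so this equation determines $h$, and then $\gamma$, as smooth functions of $\phi$. Since $\dot\gamma<0$, the derivative $\dot\phi$ never vanishes. It is positive because $\phi$ is largest at $\epsilon^*$.

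As $\tau\to0$, the welfare $W_1$, viewed as a function of $\phi$, converges in $C^1[0,\pi/4]$ to
$$\frac14+\frac1{2\pi}\arcsin\frac{\sin\phi}{\sqrt2}.$$
This function has positive derivative. So $W_0'<0$ throughout $(0,\epsilon^*)$ for small $\tau$.

### 7.2 Proof of Proposition 2

Here the population is fixed, and constants may depend on it.

**Step 1: The limiting path.** Only finitely many hyperplanes $a_i\cdot v=s_i$ meet a bounded set, and $Q_0$ is coercive on each plane $u\cdot v=t$. The minimizers therefore form a polytope.

If this polytope has an edge, its direction $e$ is determined by orthogonality to $u$ and to some $d-1$ of the $a_i$. The derivative of $Q$ along the edge vanishes, so
$$\sum_i\lambda_i\,a_i\cdot e=0,\qquad\lambda_i\in\{\alpha_i-1,\alpha_i\},$$
with finitely many nonzero terms.

Some margin point $a_j$ is not among those $d-1$ points, and $\lambda_j\ne0$. Given the labels, multipliers and other points, $x_j$ has a density on its margin hyperplane. The function $a_j\cdot e$ is constant there only if $e$ lies in the span of $w$ and the intercept direction. Since $u\cdot e=0$ and $u\cdot w>0$, the vector $e$ would then be along the intercept direction, which is orthogonal to no $a_i$.

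Each of the countably many displayed equations thus has probability zero. This proves uniqueness for all $t$. A unique solution of a linear program with parametric right-hand side is continuous and piecewise linear.

**Step 2: A deterministic classifier.** The *configuration at $w'$* consists of the points $(n(1-a_i\cdot w'),a_i)$ and, for each group, the points $(n\tilde x_i\cdot w',\tilde x_i)$. Define $Q_n$ and $D_{n,z}$ from it by (4). Convergence of configurations means convergence on each window $|s|\le r|\tilde x|$. This window contains all hyperplanes meeting the ball of radius $r$.

For deterministic $w'\to w$, the expected measures converge by dominated convergence. The Poisson limit theorem then gives parts 2 and 3 of Definition 3. Moreover, for any $r_n\to\infty$ and $r_n'=o(n)$,
$$\sup_{r_n\le|v|\le r_n'}\left(\frac{|Q_n(v)-\frac12\|v\|^2|}{|v|^2}+\frac{|D_{n,z}(v)-\nabla W_z\cdot v|}{|v|}\right)\to0\quad\text{in probability}.\tag{9}$$

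Indeed, Taylor's theorem handles the means. For a VC-subgraph class with envelope $\mathsf F$, the supremum of the centered sums has second moment $O(nE\mathsf F^2)$ [17, Theorem 2.14.1]. On $|v|\le r$, envelopes are $r|a|$ times the indicator of the margin window, and the indicator of the boundary window. They give bounds $O(r^3)$ and $O(r)$. Apply Chebyshev's inequality and sum over dyadic $r$, as in [18].

**Step 3: A smooth density.** Put $\Gamma_n(w')=\sum_{i>d}a_i1\{a_i\cdot w'<1\}$. We drop the zero last coordinate of $u_n$ when speaking of densities. The pair $(\Gamma_n(w'),u_n)$ then lies in $(\mathbb R^d\times\mathbb Z)\times\mathbb R^d$.

Choose a closed ball $\mathcal B$ on which $\tilde x\cdot w>2$. Write the population as a mixture, one component of which has $z=1$, a fair label, and an independent feature vector uniform on $\mathcal B$. Call the individuals $i>d$ drawn from this component *reserves*. Let $\mathcal F$ record which individuals are reserves, together with all the data of the others. For $w'$ near $w$ and large $n$, reserves enter neither the windows nor (9).

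Let $J$ count the reserves with negative label, and let $\Sigma_\pm$ be the reserves' feature sums by label. They contribute $-(\Sigma_-,J)$ to $\Gamma_n(w')$ and $(1-\bar z)(\Sigma_-+\Sigma_+)/n$ to $u_n$. Given $\mathcal F$, the pair thus has a density $q_n$ with respect to Lebesgue and counting measure, apart from the event that all reserves share a label.

Normalize the pair as
$$\zeta_n=\Big(\frac{\Gamma_n(w')+n\nabla L(w')}{\sqrt n},\ \sqrt n(u_n-u)\Big).$$
Apply the uniform local limit theorems for the binomial law and for sums of uniform vectors. On an $\mathcal F$-event of probability tending to one, they give
$$\sqrt n\,q_n=g_0\big(\zeta-E[\zeta_n\mid\mathcal F]\big)+o(1),$$
uniformly in the normalized argument $\zeta$. Here $g_0$ is a fixed Gaussian density on $\mathbb R^{2d+1}$.

For deterministic $w'\to w$, the variable $E[\zeta_n\mid\mathcal F]$ obeys the central limit theorem. Its limit is unchanged if we condition on the first $d$ individuals and the $O_P(1)$ individuals in a window. Consequently, there is a fixed probability density $g$ such that, for bounded continuous functions $\Psi$ of a window and normalized arguments tending to $\zeta$,
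$$E[\Psi\,\sqrt n\,q_n]\to g(\zeta)\,E\Psi(\text{Poisson configuration}).\tag{10}$$
The limit is the same if we also require the supremum in (9) to be below any fixed positive number.

**Step 4: The fitted classifier.** Put $\Delta=\det(a_1,\dots,a_d,u_n)$. Say that the first $d$ individuals *certify* $w'$ if $\Delta\ne0$, they are exactly the individuals on its margin, $u_n\cdot w'=\epsilon_n$, and
$$\Gamma_n(w')=\frac{(\theta',0)}{C_0}+n\gamma'u_n-\sum_{j\le d}\alpha_ja_j\qquad\text{for some }\gamma'>0,\ \alpha\in(0,1)^d.\tag{11}$$
Include their terms in $Q_n$. These are $O(|v|)$ and do not affect (9). Direct expansion gives
$$n\big[F_n(w'+v/n)-F_n(w')\big]=Q_n(v)+\frac{|v_\theta|^2}{2C_0n}-n\gamma'\,u_n\cdot v.\tag{12}$$
So a certified $w'$ is the unique solution of (1), and different sets of $d$ individuals give disjoint events.

We integrate $q_n$ over (11), with $w'$ near $w$, using two changes of variables at fixed $u_n=u'$.

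- The last coordinate of (11) forces $\sum_jy_j\alpha_j\in\mathbb Z$, which determines $\alpha_d$. Lebesgue and counting measure for $\Gamma_n$ become $n|\Delta|\,d\gamma'\,d\alpha$, where $d\alpha=d\alpha_1\cdots d\alpha_{d-1}$.
- The equations $a_j\cdot w'=1$ exchange the normal coordinates of the $d$ points for $w'$. Their law becomes $|\Delta|\,|u'|^{-1}\mu_{w'}^{\otimes d}(da)\,dw'$, where $dw'$ is surface measure on $u'\cdot w'=\epsilon_n$. Group memberships are carried as marks.

Let $0\le\Psi\le1$ be a continuous function of the margin points, their multipliers and a window. We obtain
$$E[\Psi;\text{certified}]\ge\binom nd\int\frac{n\Delta^2}{|u'|}\,E[\Psi q_n]\ d\alpha\,\mu_{w'}^{\otimes d}(da)\,d\gamma'\,dw'\,du'.$$
Substitute $u'=u+\chi/\sqrt n$, $w'=w+h/\sqrt n$ and $\gamma'=\gamma+\sigma/\sqrt n$. The powers of $n$ cancel against (10), leaving $1/d!$. By (11), the normalized argument of $q_n$ tends to $(Hh+\sigma u+\gamma\chi,\ \chi)$.

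Fatou's lemma and (10) bound the lower limit below by
$$\frac1{d!}\int(\omega\cdot u)^2E\Psi\ d\alpha\,d\mu^{\otimes d}\ \times\ \int d\chi\int_{u\cdot h=-\chi\cdot w}\frac{dh}{|u|}\int d\sigma\ g(Hh+\sigma u+\gamma\chi,\chi).$$
The map $(h,\sigma)\mapsto Hh+\sigma u$ has Jacobian $\det(H)\,u^\top H^{-1}u/|u|$. The second factor is therefore $(\det(H)\,u^\top H^{-1}u)^{-1}$. By (3), the product is exactly the expectation of $\Psi$ in the local model.

Taking $\Psi=1$ shows that a certificate exists with probability tending to one. Applying the bound to $\Psi$ and $1-\Psi$ shows that the configuration at $\hat w(\epsilon_n)$ converges to the local model. By the remark after (10), estimate (9) also holds at $\hat w(\epsilon_n)$.

**Step 5: Paths and welfare.** By (2), the constraint binds near $\epsilon$ for large $n$. By (12), the vector
$$v_n(t)=n[\hat w(\epsilon_n+t/n)-\hat w(\epsilon_n)]$$
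minimizes $Q_n(v)+|v_\theta|^2/(2C_0n)$ on $u_n\cdot v=t$.

Couple the configurations so that they converge almost surely. These convex objectives then converge locally uniformly to $Q$. By Step 1, their minimizers and minima converge locally uniformly in $t$. The last term of (12) is linear in $t$, so it vanishes from second differences.

The candidates are independent of the limiting path and have continuous offsets. Almost surely, the path crosses their hyperplanes transversally, one at a time, and not at any prescribed time. Hence, for large $n$, the pair $(D_{n,0},D_{n,1})$ along $v_n$ agrees with $(D_0,D_1)$ along $v$ at prescribed times. The two pairs also take the same set of values over $[0,T]$. This proves (a), and letting $T\to\infty$ proves (b).

For (c), let $T_n\to\infty$ and $T_n'=o(n)$. Estimate (9) and convexity give $v_n(t)=t\dot w+o_P(t)$, uniformly on $[T_n,T_n']$. With probability tending to one, group 0 loses throughout that range, since $W_0'(\epsilon)<0$.

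If $T_n'/n\to0$ slowly enough, group 0 also loses for all $t\ge T_n'$. This follows from (2), the uniform law of large numbers for halfspaces, and the assumption that loosening costs group 0.

Thus, for every $T_n\to\infty$, times beyond $T_n$ affect $G_n$ with probability tending to zero. Together with convergence on bounded intervals, this proves (c). ∎

### 7.3 Proof of Proposition 3

By the implicit function theorem, the logistic path has derivative $H_n^{-1}u_n/(u_n^\top H_n^{-1}u_n)$, where $H_n$ is the Hessian of $F_n/n$. This derivative converges to $\dot w$ uniformly near $\epsilon$, so the local path is the line $t\dot w$.

Condition on the training data and apply Step 2 to the applicants. The process $D_0(t\dot w)$ jumps up at rate $\rho_+$ and down at rate $\rho_-$, with independent increments. It reaches $m$ with probability $(\rho_+/\rho_-)^m$, by the gambler's ruin formula. Large times are excluded exactly as in Step 5. ∎
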